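\documentclass[12pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Na}{N_{\text{actor}}}
\newcommand{\Nc}{N_{\text{critic}}}
\newcommand{\Nca}{N_{\text{CA}}}
\newcommand{\Nfc}{N_{\text{FC}}}
\newcommand{\eapp}{\epsilon_{\text{app}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof for Conflict-Avoidant Multi-Task Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task reinforcement learning trains one policy on several tasks whose gradients may conflict. Wang, Xiao, Ban, Ji and Zou proposed the conflict-avoidant multi-task actor-critic algorithm MTAC-CA and bounded its rate of convergence to Pareto stationarity. Their proof compares three minimum-norm problems and invokes a last-iterate theorem for stochastic gradient descent. We give a short proof that uses neither. It follows a single scalar, the conflict between the update direction and one fixed task, and bounds that scalar by a one-step potential inequality. The only outside tool is the minimax theorem. We obtain the stated rate for the same algorithm and step sizes, without the logarithmic factors that the original proof suppresses. The function approximation term also improves from $\eapp$ to $\eapp^2$, and the critic term from $\Nc^{-1/2}$ to $\widetilde{\cO}(\Nc^{-1})$.
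\end{abstract}

\section{Introduction}
A reinforcement learning agent is often expected to handle several tasks with one policy. Multi-task reinforcement learning (MTRL) expresses this as the vector problem
\begin{align*}
\max_\theta\ \big(J^1(\theta),\dots,J^K(\theta)\big),
\end{align*}
where $J^k(\theta)$ is the return of the policy $\pi_\theta$ on task $k$. A step along a fixed mixture of the task gradients may help some tasks and harm others. The shortest vector in the convex hull of the gradients, called the conflict-avoidant (CA) direction, harms none of them to first order \cite{fliege,desideri}.

Wang et al.~\cite{wang} designed MTAC-CA, which approximates this direction from the biased gradients of a linear critic by an inner loop of projected stochastic gradient descent (SGD). Their main result \cite[Theorem~1]{wang} is a finite-time convergence bound. Its proof sets up one minimum-norm problem for the true gradients, a second for the limit of the critic and a third for the computed critic. Three lemmas serve to compare the optimal values. The last-iterate theorem of Shamir and Zhang \cite{shamir} then bounds the distance from the update direction to the solution of the third problem. The conclusion, however, concerns only the length of a vector, which suggests a question:

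\textit{Can the convergence of MTAC-CA be proved without comparing its update to any optimal direction?}

The obstacle is that the weights are the last iterate of a noisy method on a problem that need not be strongly convex. They satisfy no exact optimality condition.

\subsection{Contributions}
We show that the answer is yes.

\textbf{One scalar in place of three optimization problems.} Any convex combination of the gradients gives an upper bound on the Pareto stationarity measure, so we use the one that the algorithm has computed. The return of task~1 grows with the squared length of the update direction, up to the squared critic bias and a scalar that we call the conflict. No surrogate minimizer or comparison lemma is needed.

\textbf{A direct bound on the conflict.} We bound the expected conflict by $\cO(\Nca^{-1/4})$ using a min-max potential, whose decrease follows from Jensen's inequality at three points. This is the new ingredient, and it replaces the appeal to \cite{shamir}.

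\textbf{The full rate.} The explicit estimate in \cite{wang} contains factors $\sqrt{\log\Nca}$ and $\sqrt{\log\Nc}$ that do not appear in the statement. We prove the bound as stated, and we account for the Markov dependence of the critic's samples.

\section{Related works}
\textbf{Stochastic multi-gradient methods.} The closest argument is that of Chen \cite{chen26}; see also \cite{huang}. For unbiased mini-batch gradients and an exactly solved weight problem, it avoids comparing directions and uses Young's inequality to make the gradient error enter quadratically. Our Lemma~\ref{lem:actor} is that argument with a defect term for inexact weights. Such a term also appears in the single-loop analyses of \cite{threeway,xiao} and \cite[Theorem~2]{wang}, where it telescopes over the outer iterations. In MTAC-CA the actor sees only the end of each inner loop, and that telescoping is unavailable. Combining \cite{chen26} with \cite{shamir} would still require a surrogate minimizer and would still lose a logarithm.

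\textbf{Last iterate of SGD.} With step sizes $c/\sqrt i$, the objective error after $N$ steps is $\cO(\log N/\sqrt N)$ \cite{shamir}, and for general convex problems the logarithm is necessary even in dimension one \cite{beretta}. We bound a first-order quantity instead. Our potential borrows two ideas. One is to move the comparison point by convex combinations, as in Zamani and Glineur \cite{zamani} and Liu and Zhou \cite{liu}. The other is to track a Moreau envelope \cite{davis}, as is done for last iterates in \cite{condat}. Its form resembles the double envelope of Lasry and Lions \cite{lasry}.

\textbf{Actor-critic analysis.} Finite-time bounds are given in \cite{xu} for one task and in \cite{zhou} for a different multi-objective algorithm. Our critic estimate is the standard lagging argument of Bhandari, Russo and Singal \cite{bhandari}, included for completeness.

\section{Problem formulation}
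Task $k\in[K]$ is a Markov decision process with transition kernel $P_k$, reward $r_k(s,a)\in[0,1]$ and its own initial distribution. The tasks share the state space, the action space and the discount factor $\gamma\in(0,1)$. For a policy $\pi_\theta$, $\theta\in\mathbb R^m$, let $Q^k_\theta$ be the action-value function, $d^k_\theta$ the normalized discounted visitation distribution, and $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. The objectives and their gradients are\footnote{We normalize $J^k$ so that the gradient formula of \cite{wang} holds exactly. Removing the factor $1-\gamma$ changes only constants.}
\begin{align*}
J^k(\theta)=(1-\gamma)\,\E\sum_{j\ge0}\gamma^jr_k(s_j,a_j)\in[0,1],\qquad
\nabla J^k(\theta)=\E_{d^k_\theta}\big[Q^k_\theta(s,a)\psi_\theta(s,a)\big].
\end{align*}
The critic approximates $Q^k_\theta(s,a)$ by $\phi^k(s,a)^\top w^k$ for a given feature map $\phi^k$.

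\textbf{Notations:} Norms are Euclidean. The matrix $\nabla J(\theta)$ has columns $\nabla J^k(\theta)$. The probability simplex in $\mathbb R^K$ is $\Lambda$, and $e_1$ is its first vertex. The projections onto $\Lambda$ and onto the ball $\{\|w\|\le B\}$ are $\mathcal T_\Lambda$ and $\mathcal T_B$.

\begin{definition}
A random policy $\pi_\theta$ is $\epsilon$-accurate Pareto stationary if $\E\min_{\lambda\in\Lambda}\|\nabla J(\theta)\lambda\|^2\le\epsilon$.
\end{definition}

\section{Main Results}
We recall the algorithm of \cite{wang} and then state the bounds.

\subsection{Algorithm description}
Starting from $\theta_0$ and $\lambda_0\in\Lambda$, each round $t=0,\dots,T-1$ has three parts.

\textbf{Critic update:} For each task, follow a trajectory $(s_j,a_j)$ of $\pi_{\theta_t}$ under $P_k$, and write $\phi_j=\phi^k(s_j,a_j)$. From a point $w^k_{t,0}$ of the ball, run projected temporal difference (TD) learning:
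\begin{align}\label{eq:td}
w^k_{t,j+1}=\mathcal T_B\Big(w^k_{t,j}+\alpha_j\big(r_k(s_j,a_j)+(\gamma\phi_{j+1}-\phi_j)^\top w^k_{t,j}\big)\phi_j\Big),\qquad w^k_{t+1}=w^k_{t,\Nc}.
\end{align}
A \emph{sample matrix} has $k$-th column $\big(\phi^k(s,a)^\top w^k_{t+1}\big)\psi_{\theta_t}(s,a)$, with a fresh independent draw $(s,a)\sim d^k_{\theta_t}$. We denote its mean over these draws by $G_t=[g_t^1,\dots,g_t^K]$.

\textbf{Weight update:} Set $\lambda_{t,0}=\lambda_t$. For $i=1,\dots,\Nca$, draw independent sample matrices $X_i,Y_i$ and let
\begin{align}\label{eq:ca}
\lambda_{t,i}=\mathcal T_\Lambda\big(\lambda_{t,i-1}-\eta_iY_i^\top X_i\lambda_{t,i-1}\big),\qquad \lambda_{t+1}=\lambda_{t,\Nca}.
\end{align}

\textbf{Actor update:} With $Z_t$ the average of $\Na$ fresh sample matrices, let
\begin{align}\label{eq:actor}
\theta_{t+1}=\theta_t+\beta Z_t\mu_t.
\end{align}
MTAC-CA uses the new weights $\mu_t=\lambda_{t+1}$, as in the proof of \cite[Theorem~1]{wang}.

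\subsection{Theoretical analysis}
\subsubsection{Assumptions and definitions}
The following conditions hold for all $\theta$ and $k$.

\begin{assumption}[Smoothness]\label{a:smooth}
$\|\psi_\theta(s,a)\|\le C_\phi$, $\|\phi^k(s,a)\|\le C_\phi$, and $\nabla J^k$ is $L_J$-Lipschitz.
\end{assumption}

\begin{assumption}[Ergodicity]\label{a:mix}
There are $C_{\rm mix}>0$ and $\rho\in(0,1)$ such that, under $\pi_\theta$ and $P_k$ and from every initial state, the law of $(s_j,a_j)$ is within $C_{\rm mix}\rho^j$ of $d^k_\theta$ in total variation.
\end{assumption}

For $(s,a)\sim d^k_\theta$, $s'\sim P_k(\cdot|s,a)$ and $a'\sim\pi_\theta(\cdot|s')$, put
\begin{align*}
A^k_\theta=\E\big[\phi^k(s,a)(\gamma\phi^k(s',a')-\phi^k(s,a))^\top\big],\qquad b^k_\theta=\E\big[r_k(s,a)\phi^k(s,a)\big].
\end{align*}

\begin{assumption}[Solvability]\label{a:solve}
There is $\lambda_A>0$ with $v^\top A^k_\theta v\le-\lambda_A\|v\|^2$ for all $v$. The solution $w^{*k}_\theta$ of $A^k_\theta w+b^k_\theta=0$ has norm at most $B$.
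\end{assumption}

These are the conditions used in \cite{wang}. The bound on $w^{*k}_\theta$ is implicit there, in the projection step of the critic analysis. The Lipschitz conditions imposed there on the policy serve only to supply $L_J$ (see Appendix~\ref{app:notation}).

\begin{definition}[Function Approximation Error]
$\eapp^2=\sup_{\theta,k}\E_{d^k_\theta}\big[(\phi^k(s,a)^\top w^{*k}_\theta-Q^k_\theta(s,a))^2\big]$.
\end{definition}

\begin{definition}[Conflict and Bias]
The conflict of $\lambda\in\Lambda$ with task~1 and the gradient bias in round $t$ are
\begin{align*}
h_t(\lambda)=\|G_t\lambda\|^2-\langle g_t^1,G_t\lambda\rangle,\qquad D_t=\max_k\|g_t^k-\nabla J^k(\theta_t)\|.
\end{align*}
\end{definition}

The constants in $\cO(\cdot)$ depend only on $K,\gamma,C_\phi,B,L_J,\lambda_A,C_{\rm mix},\rho$ and the step size constant $c$ below. Only $\widetilde\cO(\cdot)$ hides logarithms.

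\subsubsection{Theoretical analysis for MTAC-CA}
We need just one property of the weight update.

\begin{proposition}\label{prop:conflict}
Under Assumption~\ref{a:smooth}, let $\eta_i=c/\sqrt i$ with any constant $c>0$. Then $\E\,h_t(\lambda_{t+1})\le\cO(\Nca^{-1/4})$ for every $t$.
\end{proposition}

Together with a bound on the bias, it gives the main theorem.

\begin{theorem}\label{thm:ca}
Under Assumptions~\ref{a:smooth}--\ref{a:solve}, let $0<\beta\le1/L_J$, $\alpha_j=\frac1{2\lambda_A(j+1)}$ and $\eta_i=c/\sqrt i$ with any constant $c>0$. Then MTAC-CA satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\min_{\lambda\in\Lambda}\|\nabla J(\theta_t)\lambda\|^2
&=\cO\Big(\frac1{\beta T}+\eapp^2+\frac\beta{\Na}+\frac{\log^2(\Nc+1)}{\Nc}+\frac1{\sqrt[4]{\Nca}}\Big)\label{eq:new}\\
&=\cO\Big(\frac1{\beta T}+\eapp+\frac\beta{\Na}+\frac1{\sqrt{\Nc}}+\frac1{\sqrt[4]{\Nca}}\Big).\label{eq:old}
\end{align}
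\end{theorem}

The bound \eqref{eq:old} is \cite[Theorem~1]{wang}. Substitution in \eqref{eq:new} gives the sample complexity.

\begin{corollary}
Take $\beta=1/L_J$, $T,\Na=\Theta(\epsilon^{-1})$, $\Nc=\Theta(\epsilon^{-1}\log^2\epsilon^{-1})$ and $\Nca=\Theta(\epsilon^{-4})$. A uniformly chosen iterate is then $\cO(\epsilon+\eapp^2)$-accurate Pareto stationary, at a cost of $\cO(\epsilon^{-5})$ samples per task.
\end{corollary}

The distance to the CA direction is the subject of a separate statement, \cite[Proposition~1]{wang}, which we neither use nor reprove.

\subsubsection{Extension to MTAC-FC}
The same reasoning applies to the single-step variant MTAC-FC of \cite{wang}. It uses $\mu_t=\lambda_t$ in \eqref{eq:actor} and replaces \eqref{eq:ca} by $\lambda_{t+1}=\mathcal T_\Lambda(\lambda_t-c'\bar Y^\top\bar X\lambda_t)$, where $\bar X$ and $\bar Y$ are independent averages of $\Nfc$ sample matrices.

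\begin{theorem}\label{thm:fc}
With the assumptions and the choices of $\beta,\alpha_j$ in Theorem~\ref{thm:ca}, let $0<c'\le1/(4KC_\phi^4B^2)$. Then MTAC-FC satisfies \eqref{eq:new} with $\Nca^{-1/4}$ replaced by $\frac1{c'T}+\frac{c'}{\Nfc}$.
\end{theorem}

This gives $\widetilde\cO(\epsilon^{-2})$ samples per task, compared with $\cO(\epsilon^{-3})$ in \cite{wang}. The constant threshold on $c'$ differs from the value $1/(8C_\phi^2B)$ printed there, because the bound that Assumption~\ref{a:smooth} gives for the squared norm of a sample matrix is $KC_\phi^4B^2$ rather than $C_\phi^2B$.

\section{Proof sketch (MTAC-CA)}
The appendices carry out three independent steps in full.

\textbf{Step 1 (Critic):} The mean square bias is $\cO(\eapp^2)+\widetilde\cO(1/\Nc)$.

\textbf{Step 2 (Conflict):} The inner loop is SGD on $f(x)=\frac12\|G_tx\|^2$, and $h_t(x)=\langle\nabla f(x),x-e_1\rangle$. We track
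\begin{align*}
\Psi_\sigma(x)=\min_{y\in\Lambda}\max_{z\in\Lambda}\big\{2\sigma(f(y)-f(z))+\|x-y\|^2-\|z-y\|^2\big\}.
\end{align*}
If this is small, then $x$ is near a point $y$ that no short move improves by much, so the conflict is small. An SGD step of size $\eta$ takes $\Psi_{\sigma+\eta}$ to $\Psi_\sigma$ with a factor $\frac{\sigma-\eta}{\sigma+\eta}$ and an error $\cO(\eta^2)$. Hence $\Psi_\sigma/\sigma^2$ telescopes. Without the term $-\|z-y\|^2$, the same reasoning would only telescope $\Psi_\sigma/\sigma$, and the errors would add up to the familiar logarithm.

\textbf{Step 3 (Actor):} Up to sampling noise, round $t$ raises $J^1$ by at least $\beta\big(\frac14\|G_t\mu_t\|^2-h_t(\mu_t)-D_t^2\big)$. Since $J^1\in[0,1]$, the vectors $G_t\mu_t$ are short on average, and so are the vectors $\nabla J(\theta_t)\mu_t$.

\section{Conclusion}
The convergence of MTAC-CA follows from an ascent inequality for one task, a mean square bound for the critic and a bound on one scalar at the end of the inner loop. The decrease of the potential uses only convexity and unbiased stochastic gradients of bounded second moment, so it may also shorten the analysis of other double-loop methods.

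\appendices

\section{Notations and standard facts}\label{app:notation}
Put $\Gamma=C_\phi^2B$. The columns of every sample matrix and of $G_t$ have norm at most $\Gamma$, and so do their convex combinations. Hence, if $\bar X$ averages $n$ fresh sample matrices and $\lambda\in\Lambda$ is chosen before they are drawn, then conditionally on the past
\begin{align}\label{eq:var}
\E[\bar X\lambda]=G_t\lambda,\qquad \E\|\bar X\lambda\|^2\le\|G_t\lambda\|^2+\Gamma^2/n.
\end{align}

We use the minimax theorem \cite{sion} in this form: if $F:\Lambda\times\Lambda\to\mathbb R$ is continuous, convex in $y$ and concave in $z$, then $\min_y\max_zF(y,z)=\max_z\min_yF(y,z)$.

Finally, a finite $L_J$ exists whenever the bounded score $\psi_\theta$ is $L_\phi$-Lipschitz in $\theta$ (compare \cite{xu}). Indeed, $\nabla\E\, r_k(s_j,a_j)=\E[r_k(s_j,a_j)\sum_{l\le j}\psi_\theta(s_l,a_l)]$, and the law of the trajectory up to time $j$ is $(j+1)C_\phi$-Lipschitz in $\theta$ in the $L^1$ norm. This gradient is therefore Lipschitz with constant $(j+1)L_\phi+(j+1)^2C_\phi^2$, which is summable against $\gamma^j$.

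\section{Critic part: bounding the bias}
\begin{lemma}\label{lem:critic}
Under Assumptions~\ref{a:smooth}--\ref{a:solve} and with $\alpha_j=\frac1{2\lambda_A(j+1)}$, for every $t$,
\begin{align*}
\E D_t^2=\cO\Big(\eapp^2+\frac{\log^2(\Nc+1)}{\Nc}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Fix a task, condition on the history before round $t$, and drop the indices $k,t,\theta_t$. Write the increment in \eqref{eq:td} as $\alpha_ju(w_j,o_j)$, where $o_j=(s_j,a_j,s_{j+1},a_{j+1})$, and set
\begin{align*}
\zeta(w,o)=\langle w-w^*,\,u(w,o)-A(w-w^*)\rangle.
\end{align*}
On the ball, $u$ and $\zeta$ are uniformly bounded and uniformly Lipschitz in $w$. For fixed $w$, $\zeta(w,o)$ has mean zero when the first pair of $o$ has law $d$. Since $\mathcal T_B$ is nonexpansive and fixes $w^*$,
\begin{align}\label{eq:tdstep}
\|w_{j+1}-w^*\|^2\le\frac j{j+1}\|w_j-w^*\|^2+2\alpha_j\zeta(w_j,o_j)+\cO(\alpha_j^2).
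\end{align}

For $1\le n\le j/2$ we have $\|w_j-w_{j-n}\|=\cO(n/j)$. Given the trajectory up to $s_{j-n+1}$, the vector $w_{j-n}$ is fixed and the law of $(s_j,a_j)$ is within $C_{\rm mix}\rho^{n-1}$ of $d$. Thus $|\E\zeta(w_j,o_j)|=\cO(n/j+\rho^n)$. The choice $n=\lceil\log_{1/\rho}j\rceil$ is allowed once $j$ exceeds a constant, and it gives $\cO(\log j/j)$. The earlier terms are $\cO(1)$.

Multiply \eqref{eq:tdstep} by $j+1$, take expectations and sum over $0\le j<N=\Nc$. This yields $N\,\E\|w_N-w^*\|^2=\cO(\log^2(N+1))$. The lemma follows because
\begin{align*}
\|g_t^k-\nabla J^k(\theta_t)\|=\big\|\E_{d^k_{\theta_t}}\big[\big((\phi^k)^\top w^k_{t+1}-Q^k_{\theta_t}\big)\psi_{\theta_t}\big]\big\|\le C_\phi\eapp+C_\phi^2\|w^k_{t+1}-w^{*k}_{\theta_t}\|,
\end{align*}
and $D_t^2$ is at most the sum over $k$ of the squares of these terms.
\end{proof}

\section{Convergence analysis for MTAC-CA}
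\subsection{Proof of Proposition~\ref{prop:conflict}}
Condition on the history before the inner loop and drop the index $t$. Write $N=\Nca$, $x_i=\lambda_{t,i}$ and $f(x)=\frac12\|Gx\|^2$. For $x\in\Lambda$, the vector $Y_i^\top X_ix$ has mean $\nabla f(x)$ and squared norm at most $K\Gamma^4$. Nonexpansiveness of $\mathcal T_\Lambda$ and convexity of $f$ give, for every $y\in\Lambda$,
\begin{align}\label{eq:sgd}
\E\big[\|x_i-y\|^2\mid x_{i-1}=x\big]\le\|x-y\|^2+2\eta_i(f(y)-f(x))+K\Gamma^4\eta_i^2.
\end{align}
For $\sigma>0$ and $x,y,z\in\Lambda$, define
\begin{align*}
F_\sigma(x;y,z)=2\sigma(f(y)-f(z))+\underbrace{\|x-y\|^2-\|z-y\|^2}_{\ell(y)},\qquad
\Psi_\sigma(x)=\min_y\max_zF_\sigma(x;y,z).
\end{align*}
For fixed $x,z$, the function $\ell$ is affine and $\ell(x)+\ell(z)=0$. The function $F_\sigma$ is convex in $y$ and concave in $z$. Taking $z=y$ shows that $\Psi_\sigma\ge0$. Taking $y$ with the least value of $f$ shows that $\Psi_\sigma\le2$.

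\textbf{One step.} Let $\sigma\ge\eta=\eta_i$. Given $x,y,z\in\Lambda$, consider their convex combination
\begin{align*}
y'=\frac{(\sigma-\eta)y+\eta x+\eta z}{\sigma+\eta}.
\end{align*}
Then $(\sigma+\eta)f(y')\le(\sigma-\eta)f(y)+\eta f(x)+\eta f(z)$ and $\ell(y')=\frac{\sigma-\eta}{\sigma+\eta}\ell(y)$. Therefore
\begin{align}\label{eq:key}
F_\sigma(x;y',z)+2\eta(f(y')-f(x))\le\frac{\sigma-\eta}{\sigma+\eta}\,F_{\sigma+\eta}(x;y,z).
\end{align}
The only term of $F_\sigma(x_i;y,z)$ that involves $x_i$ is $\|x_i-y\|^2$, which is free of $z$. So \eqref{eq:sgd} gives
\begin{align}
\E[\Psi_\sigma(x_i)\mid x_{i-1}=x]
&\le\min_{y}\max_z\big\{F_\sigma(x;y,z)+2\eta(f(y)-f(x))\big\}+K\Gamma^4\eta^2\nonumber\\
&\overset{(i)}{=}\max_z\min_{y}\big\{F_\sigma(x;y,z)+2\eta(f(y)-f(x))\big\}+K\Gamma^4\eta^2\nonumber\\
&\overset{(ii)}{\le}\frac{\sigma-\eta}{\sigma+\eta}\,\Psi_{\sigma+\eta}(x)+K\Gamma^4\eta^2.\label{eq:contract}
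\end{align}
Here $(i)$ is the minimax theorem. For $(ii)$, take $y$ attaining $\Psi_{\sigma+\eta}(x)$ and, for each $z$, evaluate the inner expression at the point $y'$ of \eqref{eq:key}.

\textbf{Telescoping.} Let $\sigma_i=c+\sum_{j=i+1}^N\eta_j$, so that $\sigma_i\ge\eta_i$ and $\sigma_i+\eta_i=\sigma_{i-1}$. Apply \eqref{eq:contract} with $\sigma=\sigma_i$, use $\frac{\sigma-\eta}{\sigma+\eta}\le\frac{\sigma^2}{(\sigma+\eta)^2}$, divide by $\sigma_i^2$ and sum:
\begin{align}\label{eq:psi}
\frac{\E\Psi_c(x_N)}{c^2}\le\frac2{\sigma_0^2}+K\Gamma^4\sum_{i=1}^N\frac{\eta_i^2}{\sigma_i^2}\le\frac2{c^2N}+\frac{12K\Gamma^4}{\sqrt N}.
\end{align}
The last step uses $\sigma_i\ge c(\sqrt N+N-i)/\sqrt N$. The terms of the sum with $i\le N/2$ are at most $4/(Ni)$ and total at most $8/\sqrt N$. The others are at most $2/(\sqrt N+N-i)^2$ and total at most $4/\sqrt N$.

\textbf{Reading off the conflict.} Write $\Psi=\Psi_c(x_N)$ and let $y$ attain this minimum, so that $F_c(x_N;y,z)\le\Psi$ for all $z\in\Lambda$. The choice $z=y$ gives $\|x_N-y\|\le\sqrt\Psi$. For $z=y+\tau(e_1-y)$ with $\tau\in(0,1]$, we have $f(y)-f(z)\ge\tau h(y)-2\Gamma^2\tau^2$ and $\|z-y\|^2\le2\tau^2$. Hence $2c\tau h(y)\le\Psi+(4c\Gamma^2+2)\tau^2$. Since $h(x)-h(y)=\langle G(x-y),Gx+Gy-g^1\rangle\le3\sqrt K\Gamma^2\|x-y\|$ on $\Lambda$, we obtain
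\begin{align*}
h(x_N)\le\frac{\Psi}{2c\tau}+\Big(2\Gamma^2+\frac1c\Big)\tau+3\sqrt K\,\Gamma^2\sqrt\Psi.
\end{align*}
Take $\tau=N^{-1/4}$. By \eqref{eq:psi} and $\E\sqrt\Psi\le\sqrt{\E\Psi}$, each term has expectation $\cO(N^{-1/4})$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ca}}
\begin{lemma}\label{lem:actor}
Under Assumption~\ref{a:smooth}, let $0<\beta\le1/L_J$, and let each $\mu_t\in\Lambda$ in \eqref{eq:actor} be chosen before $Z_t$ is drawn. Then
\begin{align*}
S:=\frac1T\sum_{t=0}^{T-1}\E\|G_t\mu_t\|^2\le\frac4{\beta T}+\frac{2\beta L_J\Gamma^2}{\Na}+\frac4T\sum_{t=0}^{T-1}\E\big[h_t(\mu_t)+D_t^2\big].
\end{align*}
\end{lemma}

\begin{proof}
Put $\varrho=G_t\mu_t$. By the definitions of $h_t$ and $D_t$,
\begin{align*}
\langle\nabla J^1(\theta_t),\varrho\rangle\ge\|\varrho\|^2-h_t(\mu_t)-D_t\|\varrho\|\ge\tfrac34\|\varrho\|^2-h_t(\mu_t)-D_t^2.
\end{align*}
Smoothness, \eqref{eq:var} and $\beta L_J\le1$ now give
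\begin{align*}
\E\big[J^1(\theta_{t+1})-J^1(\theta_t)\big]
&\ge\beta\,\E\langle\nabla J^1(\theta_t),\varrho\rangle-\frac{L_J\beta^2}2\Big(\E\|\varrho\|^2+\frac{\Gamma^2}{\Na}\Big)\\
&\ge\beta\,\E\big[\tfrac14\|\varrho\|^2-h_t(\mu_t)-D_t^2\big]-\frac{L_J\beta^2\Gamma^2}{2\Na}.
\end{align*}
Sum over $t$ and use $0\le J^1\le1$.
\end{proof}

Since $\min_{\lambda\in\Lambda}\|\nabla J(\theta_t)\lambda\|\le\|\nabla J(\theta_t)\mu_t\|\le\|G_t\mu_t\|+D_t$, we have
\begin{align}\label{eq:final}
\frac1T\sum_{t=0}^{T-1}\E\min_{\lambda\in\Lambda}\|\nabla J(\theta_t)\lambda\|^2\le2S+\frac2T\sum_{t=0}^{T-1}\E D_t^2.
\end{align}
Inserting Lemma~\ref{lem:actor} with $\mu_t=\lambda_{t+1}$, Proposition~\ref{prop:conflict} and Lemma~\ref{lem:critic} proves \eqref{eq:new}. Then \eqref{eq:old} follows from $\eapp\le C_\phi B+(1-\gamma)^{-1}$ and $\log^2(N+1)=\cO(\sqrt N)$.\hfill$\square$

\section{Convergence analysis for MTAC-FC}
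\subsection{Proof of Theorem~\ref{thm:fc}}
Nonexpansiveness of $\mathcal T_\Lambda$, the bound $\|\bar Y^\top v\|^2\le K\Gamma^2\|v\|^2$ and \eqref{eq:var} give
\begin{align*}
\E\|\lambda_{t+1}-e_1\|^2\le\E\|\lambda_t-e_1\|^2-2c'\,\E h_t(\lambda_t)+c'^2K\Gamma^2\Big(\E\|G_t\lambda_t\|^2+\frac{\Gamma^2}{\Nfc}\Big).
\end{align*}
Summing over $t$ and using $c'K\Gamma^2\le\frac14$, we get
\begin{align*}
\frac4T\sum_{t=0}^{T-1}\E h_t(\lambda_t)\le\frac4{c'T}+\frac S2+\frac{2c'K\Gamma^4}{\Nfc}.
\end{align*}
Insert this in Lemma~\ref{lem:actor} with $\mu_t=\lambda_t$ and move $S/2$ to the left. The claim follows from \eqref{eq:final} and Lemma~\ref{lem:critic}.\hfill$\square$

\end{document}
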